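# The limits of exact calibration in empirical partially Bayes two sample testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linnik showed that the Behrens–Fisher problem has no well-behaved test of exact size. Ling, Hong and Ignatiadis obtained asymptotically exact tests by pooling $n$ such problems whose variance ratios are drawn from a common distribution $G$. We determine how much of Linnik's obstruction survives pooling. Suppose that the data are normal, each sample has a fixed number of at least three replicates, the level is at most $1/2$, and $\epsilon>0$ is small. Among tests that never reject when the t-statistic is below $\epsilon$ in absolute value, the smallest worst-case error in unconditional size is $n^{-\Theta(n)}$. In particular, no estimator of $G$ makes the plug-in p-values exactly uniform, for any $n$. Among tests of exact size for all $G$, the smallest worst-case null probability of such a rejection is $\epsilon^{\Theta(n)}$. Both orders are attained by randomized tests that converge to the oracle partially Bayes test whenever $G$ has compact support in $(0,\infty)$.

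## 1 Introduction

We study how accurately the size of a test for equality of two normal means can be set when the variances are unknown and $n-1$ similar problems are observed alongside it. For a single problem, the answer is negative: no reasonable critical value for the unequal variance t-statistic $T$ gives size exactly $\alpha$ at every variance ratio (Linnik and Shalaevskii, 1963; Linnik, 1964, 1968).

Ling, Hong and Ignatiadis (2025), henceforth LHI, found a way around this difficulty for genomic data. They treat the variance ratios of the $n$ genes as draws from an unknown distribution $G$, estimate $G$ from the sample variance ratios, and plug the estimate into the partially Bayes p-value of Brown (1967). The method is called variance ratio empirical partially Bayes (VREPB). If $G$ has compact support, its size tends to $\alpha$ as $n\to\infty$ with the number of replicates held fixed.

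It is not evident how far this guarantee can be improved. The error in estimating $G$ suggests a polynomial limit on the accuracy of the size. However, the size averages over that error, so a careful procedure might cancel it, perhaps completely.

We show that the cancellation can be nearly complete, but never complete. Call a test *$\epsilon$-regular* if it never rejects when $|T|<\epsilon$. This mild requirement holds, for some $\epsilon>0$, for Welch's test and for VREPB with any estimator of $G$. Table 1 gives our results.

| Requirement on the test | Worst case over $G$ of | Best possible order |
|---|---|---|
| $\epsilon$-regular | the distance between the size and $\alpha$ | $n^{-\Theta(n)}$ |
| size exactly $\alpha$ for all $G$ | the null probability of rejecting with $\lvert T\rvert<\epsilon$ | $\epsilon^{\Theta(n)}$ |

*Table 1. Optimal orders for at least three replicates per sample, $\alpha\le1/2$ and small $\epsilon$. The distribution $G$ ranges over all laws on a fixed nondegenerate interval. In the first row, $\epsilon$ is fixed.*

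The two lower bounds form a single dichotomy (Theorem 1), which extends Linnik's obstruction to every $n$ and quantifies it. The upper bounds (Theorem 4) need no condition on the support of $G$. When the support is compact, the tests that attain them converge to the oracle test, so this accuracy costs no power in the limit. The same construction gives randomized p-values that are exactly uniform (Theorem 6), and the results have counterparts for fixed variance ratios (Corollary 7).

Our lower bound starts from Linnik's idea of continuing the size function to complex variance ratios. With $n$ units, regularity constrains only one of the $n$ complex variables, and the size may be singular in all the others. Most of the work in both directions lies in finding the resulting exponent $n\log n$.

## 2 Statistical setting

There are $n$ independent units. Unit $i$ consists of independent samples of sizes $K_A,K_B\ge2$ from $\mathrm N(\mu_{iA},\sigma_{iA}^2)$ and $\mathrm N(\mu_{iB},\sigma_{iB}^2)$, and its null hypothesis is $H_i:\mu_{iA}=\mu_{iB}$. Write $\nu_A=K_A-1$, $\nu_B=K_B-1$, $\nu=\nu_A+\nu_B$, and
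$$
\lambda_i=\frac{\sigma_{iA}^2}{\sigma_{iB}^2},\qquad
\hat\lambda_i=\frac{\hat\sigma_{iA}^2}{\hat\sigma_{iB}^2},\qquad
T_i=\frac{\hat\mu_{iA}-\hat\mu_{iB}}{(\hat\sigma_{iA}^2/K_A+\hat\sigma_{iB}^2/K_B)^{1/2}},
$$
where hats denote sample means and variances. The $\lambda_i$ are iid from a distribution $G$ on $(0,\infty)$, while the means and the $\sigma_{iB}^2$ are fixed. Unless stated otherwise, $\mathbb P_G$ and $\mathbb E_G$ refer to this model with $H_1$ true.

The null tail areas of LHI are
$$
\mathrm P^{\rm VR}(t,l;\lambda)=\mathbb P_\lambda\big[|T_1|\ge|t|\mid\hat\lambda_1=l\big],\qquad
\mathrm P^{\rm VR}(t,l;G)=\mathbb E_G\big[\mathrm P^{\rm VR}(t,l;\lambda_1)\mid\hat\lambda_1=l\big].
$$
The oracle p-value is $P^{\rm or}=\mathrm P^{\rm VR}(T_1,\hat\lambda_1;G)$. VREPB replaces $G$ by its nonparametric maximum likelihood estimator (NPMLE) based on the sample variance ratios. We use three facts from LHI.

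1. $\mathrm P^{\rm VR}(T_1,\hat\lambda_1;\lambda)$ is the p-value of the pooled t-test with known ratio $\lambda$ (their equation (8)).
2. $P^{\rm or}$ is uniform under $\mathbb P_G$ (their Proposition 2).
3. If $\nu_A,\nu_B\ge2$ and $G$ has compact support in $(0,\infty)$, the NPMLE converges weakly to $G$ almost surely (their Proposition 4).

A *test* of $H_1$ is a measurable function $\phi(T_1,\hat\lambda_1,\dots,\hat\lambda_n)\in[0,1]$, giving the probability of rejection. It is *$\epsilon$-regular* if it vanishes for $|T_1|<\epsilon$, and *monotone* if it is a nondecreasing function of $|T_1|$ when the ratios are fixed. For an interval $I\subseteq(0,\infty)$, define
$$
\mathcal D(\phi;I)=\sup_{G:\,G(I)=1}\big|\mathbb E_G\phi-\alpha\big|,\qquad
\mathcal A_\epsilon(\phi;I)=\sup_{G:\,G(I)=1}\mathbb E_G\big[\phi\,\mathbf 1\{|T_1|<\epsilon\}\big].
$$
The size error $\mathcal D$ is two-sided, as in Linnik's theorem and in Theorem 6 of LHI. Thus a conservative test also has positive error.

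Constants $c,C>0$ may change from line to line. They depend only on $\nu_A,\nu_B,\alpha$ and, in lower bounds, on $I$. Dependence on $\epsilon$ is shown by a subscript.

## 3 Linnik's obstruction with many units

### 3.1 The lower bound

**Theorem 1.** Let $\nu_A,\nu_B\ge1$, $\alpha\in(0,1)$ and $0<L<U<\infty$. There is $c>0$, and for each $\epsilon\in(0,1]$ there is $C_\epsilon<\infty$, such that for every $n\ge1$ every test $\phi$ satisfies
$$
\mathcal A_\epsilon(\phi;[L,U])\ \ge\ c^n\epsilon^{\nu n+2}
\qquad\text{or}\qquad
\mathcal D(\phi;[L,U])\ \ge\ (2n)^{-C_\epsilon n}.
$$

An exact test must satisfy the first inequality, and an $\epsilon$-regular test must satisfy the second.

The proof is in Supplement B. It constructs a complex "prior" of total mass one, carried by complex variance ratios, under which every $\epsilon$-regular test has size zero. Apart from an exponentially small part, this prior stays at a distance of order $1/\log n$ from the singularities of the likelihood. At that distance, analytic continuation turns a size error $\mathcal D$ into an error of at most $C_\epsilon^n\mathcal D^{c_\epsilon/\log n}$, which must therefore be of order at least $\alpha$.

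### 3.2 Consequences for empirical partially Bayes p-values

**Corollary 2.** Under the conditions of Theorem 1, let $\hat G$ be any estimator, possibly randomized, that maps $\hat\lambda_1,\dots,\hat\lambda_n$ to a distribution on $(0,\infty)$. For every $n\ge1$,
$$
\sup_{G:\,G([L,U])=1}\Big|\mathbb P_G\big[\mathrm P^{\rm VR}(T_1,\hat\lambda_1;\hat G)\le\alpha\big]-\alpha\Big|\ \ge\ (2n)^{-Cn}.
$$

The proof is in Supplement A. No bias correction or regularization of $\hat G$ can therefore make the plug-in p-value exact, even at a single level.

**Remark 3 (Tests that use all the data).** Theorem 1 also holds for arbitrary tests based on the sufficient statistics of all units, if the suprema in $\mathcal D$ and $\mathcal A_\epsilon$ extend over the $\sigma_{iB}^2$ and over all means satisfying $H_1$. Indeed, the problem is invariant under rescaling each unit, shifting both samples of unit 1 together, and shifting each other sample separately. This group is solvable, with maximal invariant $(T_1,\hat\lambda_1,\dots,\hat\lambda_n)$. The Hunt–Stein argument (Lehmann and Romano, 2005, Section 8.5) produces an invariant test as a weak limit of averages of transforms of $\phi$. None of these operations increases $\mathcal D$ or $\mathcal A_\epsilon$.

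## 4 Attaining the lower bound

### 4.1 Optimally calibrated tests

Each alternative in Theorem 1 can be attained, up to the constant in the exponent, while the other quantity is zero.

**Theorem 4.** Let $\nu_A,\nu_B\ge2$ and $\alpha\in(0,1/2]$. There are $\epsilon_0,c>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and $n\ge7$, there are monotone tests $\phi_n^{\rm reg}$ and $\phi_n^{\rm ex}$, continuous in $T_1$, with the following properties.

(a) $\phi_n^{\rm reg}$ is $\epsilon$-regular, and $\mathcal D(\phi_n^{\rm reg};(0,\infty))\le n^{-cn}$.

(b) $\mathbb E_G\phi_n^{\rm ex}=\alpha$ for every $G$ on $(0,\infty)$, and $\phi_n^{\rm ex}\le\epsilon^{cn}$ whenever $|T_1|<\epsilon$.

(c) If $G$ has compact support in $(0,\infty)$, then both tests satisfy
$$\mathbb E\big|\phi_n-\mathbf 1\{P^{\rm or}\le\alpha\}\big|\to0\qquad(n\to\infty),$$
under $H_1$ and under every fixed alternative.

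The proof, in Supplements C and D, has three steps.

1. We smooth the VREPB test slightly. Its size then has a bounded unbiased estimator based on the sample variance ratio of any other unit.
2. We cancel the size error exactly by a leave-one-out correction. The correction rejects with a small probability regardless of $T_1$.
3. We replace these indiscriminate rejections by rejections with $|T_1|\ge\epsilon$. A geometric series does this up to an exponentially small remainder, which gives (b). A holomorphic family of shifts then moves the remainder out of $\{|T_1|<\epsilon\}$ with error $n^{-cn}$, which gives (a).

The order of the size error is the same for nonrandomized tests of the form that Linnik studied.

**Theorem 5.** Let $\nu_A,\nu_B\ge2$, $\alpha\in(0,1/2]$, $\epsilon\in(0,\epsilon_0]$ and $0<L<U<\infty$. For all large $n$,
$$
n^{-C_\epsilon n}\ \le\ \inf_g\ \sup_{G:\,G([L,U])=1}\Big|\mathbb P_G\big[|T_1|\ge g(\hat\lambda_1,\dots,\hat\lambda_n)\big]-\alpha\Big|\ \le\ n^{-cn},
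$$
where the infimum is over bounded smooth functions $g\ge\epsilon$. The same bounds hold for the infimum over measurable $g\ge\epsilon$.

### 4.2 Exactly uniform p-values

If regularity is not required, the first two steps can be carried out at all levels at once.

**Theorem 6.** Let $\nu_A,\nu_B\ge2$. For each $n\ge7$ there is a randomized p-value $P_1$, based on $(T_1,\hat\lambda_1,\dots,\hat\lambda_n)$, that is exactly uniform under $\mathbb P_G$ for every $G$ on $(0,\infty)$. If $G$ has compact support in $(0,\infty)$, then $\mathbb E|P_1-P^{\rm or}|\to0$ under $H_1$ and under every fixed alternative.

By Corollary 2, $P_1$ is not a plug-in p-value.

### 4.3 Frequency interpretation

Now let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ be fixed, and let $\mathcal H_0$ be the set of true nulls. Theorem 7 of LHI shows that the VREPB p-values are asymptotic compound p-values if the $\lambda_i$ stay in a compact subset of $(0,\infty)$. The finite-sample picture is as follows.

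**Corollary 7.** Let $\nu_A,\nu_B\ge2$.

(a) Under the conditions of Theorem 5, suppose that all nulls are true. The infimum of
$$\sup_{\boldsymbol\lambda\in[L,U]^n}\Big|\frac1n\sum_{i=1}^n\mathbb E_{\boldsymbol\lambda}\phi_i-\alpha\Big|$$
over collections of $\epsilon$-regular tests $\phi_i(T_i,\hat\lambda_1,\dots,\hat\lambda_n)$ is $n^{-\Theta(n)}$.

(b) Let $n\ge7$, and obtain $P_i$ by applying Theorem 6 to unit $i$, with the other units in random order. For all $\boldsymbol\lambda\in(0,\infty)^n$ and $\alpha\in(0,1)$,
$$\frac1n\sum_{i\in\mathcal H_0}\mathbb P_{\boldsymbol\lambda}[P_i\le\alpha]\le\alpha,$$
with equality if all nulls are true.

**Remark 8 (Scope).** The constructions establish what is possible and are not tuned for practice. The constants in the exponents are not matched, and we give no rate of convergence to the oracle. The results concern unconditional size, rather than conditional calibration or the false discovery rate. We do not know whether the order $n^{-cn}$ can be attained by a plug-in p-value.

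## 5 Further related work

For $n=1$, the nonexistence of well-behaved exact tests, and its proof by analytic continuation, are due to Linnik and Shalaevskii (1963) and Linnik (1964, 1968). Those results do not apply to a critical value that depends on other units. Scheffé (1943) obtained exact tests by leaving the sufficient statistics, at the cost of degrees of freedom. The expansion of Welch (1947) improves the size as the number of replicates grows. Wang and Liu (2026) and Taraldsen (2026) study validity for a single unit.

For empirical partially Bayes p-values with one variance per unit, Ignatiadis and Sen (2025) and Nandy, Ling and Ignatiadis (2026) derive calibration from convergence to the oracle p-values. Their Tweedie-type formulas express null tail areas through marginal densities, and Lemma S3 below serves a similar purpose.

Compound p-values were introduced by Armstrong (2022) and developed by Ignatiadis, Wang and Ramdas (2025). Barber and Samworth (2026) and Ignatiadis and Roquain (2026) construct them in finite samples from group invariance and prove false discovery rate bounds. The invariance behind their two-sample constructions fails when the variances differ.

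Our leave-one-out correction uses the classical unbiased estimation of products of means (Halmos, 1946). The geometric series is familiar from Bernoulli factories (Nacu and Peres, 2005). Averaging over the boundary of a holomorphic disc is a standard device in several complex variables (Poletsky, 1993).

## References

Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. Preprint.

Barber, R. F. and Samworth, R. J. (2026). False discovery rate control with compound p-values. arXiv:2507.21465.

Brown, M. B. (1967). The two-means problem: a secondarily Bayes approach. *Biometrika* 54.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.

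Ignatiadis, N. and Sen, B. (2025). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. *Ann. Statist.* 53.

Ignatiadis, N., Wang, R. and Ramdas, A. (2025). Asymptotic and compound e-values: multiple testing and empirical Bayes. Preprint.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Ling, W., Hong, W. and Ignatiadis, N. (2025). Empirical partially Bayes two sample testing. arXiv:2510.00432.

Linnik, Yu. V. (1964). On A. Wald test comparing two normal samples. *Theory Probab. Appl.* 9, 14–27.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Linnik, Yu. V. and Shalaevskii, O. V. (1963). On the analytic theory of tests for the Behrens–Fisher problem. *Dokl. Akad. Nauk SSSR* 150, 26–27.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

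Nandy, S., Ling, W. and Ignatiadis, N. (2026). How does limma-trend work? An empirical partially Bayes perspective. arXiv:2605.21304.

Poletsky, E. A. (1993). Holomorphic currents. *Indiana Univ. Math. J.* 42.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Scheffé, H. (1943). On solutions of the Behrens–Fisher problem, based on the t-distribution. *Ann. Math. Statist.* 14.

Taraldsen, G. (2026). Validity of the Behrens–Fisher solution. arXiv:2611.06987.

Wang, X. and Liu, C. (2026). Revisiting the Behrens–Fisher problem: validity-first optimality. arXiv:2606.07847.

Welch, B. L. (1947). The generalization of "Student's" problem when several different population variances are involved. *Biometrika* 34.

---

## A Notation and supplementary formulas

Put $p=\nu_A$, $q=\nu_B$, $m=\nu/2$ and $J=\nu+1$. For a null unit, let $a=\sigma_A^2/K_A$ and $b=\sigma_B^2/K_B$. The variables
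$$
Z=\hat\mu_A-\hat\mu_B\sim\mathrm N(0,a+b),\qquad X=\frac{p\hat\sigma_A^2}{K_A}\sim a\chi_p^2,\qquad Y=\frac{q\hat\sigma_B^2}{K_B}\sim b\chi_q^2
$$
are independent, and $T^2=Z^2/(X/p+Y/q)$. We work with $\theta=a/b$ and $R=X/Y$, which are fixed multiples of $\lambda$ and $\hat\lambda$, and we regard $G$ as the law of $\theta$. Let $\Omega=\mathbb C\setminus(-\infty,0]$. Powers and logarithms are principal branches.

**Polarization.** For a test $\phi$, let $s(\theta_1,\dots,\theta_n)$ be its size at fixed ratios, and let $\bar s$ be the average of $s$ over permutations of its arguments. Let $G_S$ be the empirical distribution of $(\theta_j)_{j\in S}$. By inclusion–exclusion,
$$
n!\,\{\bar s(\theta_1,\dots,\theta_n)-\alpha\}=\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}|S|^n\,(\mathbb E_{G_S}\phi-\alpha).
$$
Hence, whenever all the $\lambda_j$ lie in $I$,
$$
|\bar s-\alpha|\le(2e)^n\,\mathcal D(\phi;I).\tag{S1}
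$$

**Proof of Corollary 2.** For every ratio $\theta$, the squared pooled t-statistic satisfies
$$
\frac{\nu Z^2}{(1+\theta)(X/\theta+Y)}\le\frac{\nu Z^2}{X+Y}\le\frac{\nu T^2}{\min(p,q)}.
$$
A partially Bayes p-value is an average of pooled p-values. So for every distribution $G'$,
$$
\mathrm P^{\rm VR}(t,l;G')\le\alpha\quad\Longrightarrow\quad|t|\ge\epsilon_\alpha:=t_{\nu,1-\alpha/2}\sqrt{\min(p,q)/\nu},\tag{S2}
$$
where $t_{\nu,1-\alpha/2}$ is the Student quantile. Apply Theorem 1 with $\epsilon=\min(1,\epsilon_\alpha)$. ∎

## B Proof of Theorem 1

Under $H_1$ the sign of $T_1$ is independent of everything else, so we may assume that $\phi$ is even in $T_1$. Let $I'$ be the interval of $\theta$ corresponding to $[L,U]$, and fix an interior point $\theta_0$.

### B.1 Complex variance ratios

The densities of $R$ and of $(Z^2/Y,R)$ are
$$
f_\theta(r)=c_1r^{p/2-1}\theta^{q/2}(\theta+r)^{-m},\qquad
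\tilde f_\theta(w,r)=c_2w^{-1/2}r^{p/2-1}\,\theta^{-p/2}(1+\theta)^m\,Q_\theta(w,r)^{-m-1/2},
$$
where $Q_\theta(w,r)=w+(1+\theta)(1+r/\theta)$.

For all $w,r>0$, we can factor
$$\theta Q_\theta=\theta^2+(1+r+w)\theta+r=(\theta+r_1)(\theta+r_2)$$
with $r_1,r_2>0$. Thus $Q_\theta\ne0$ for $\theta\in\Omega$. Since this remains true when $w$ is increased, in fact $Q_\theta\in\Omega$. Both formulas therefore define holomorphic functions of $\theta\in\Omega$.

Put $d(\theta)=\cos(\frac12\arg\theta)$. The inequality $|\theta+r|\ge d(\theta)(|\theta|+r)$ gives
$$
|f_\theta|\le d(\theta)^{-m}f_{|\theta|},\qquad
|\tilde f_\theta|\le d(\theta)^{-J}\Big(\frac{|1+\theta|}{1+|\theta|}\Big)^m\tilde f_{|\theta|}.\tag{S3}
$$
The formulas also show that $f_\theta/f_{\theta_0}$ and $\tilde f_\theta/\tilde f_{\theta_0}$ are uniformly bounded when $\theta$ ranges over a compact subset of $(0,\infty)$.

By (S3), $s=\int\phi\,\tilde f_{\theta_1}f_{\theta_2}\cdots f_{\theta_n}$ extends holomorphically to $\Omega^n$, and $\Phi:=\bar s-\alpha$ satisfies
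$$
|\Phi(\theta_1,\dots,\theta_n)|\le2\prod_jd(\theta_j)^{-J}.\tag{S4}
$$
Let $\Delta=\sup_{(I')^n}|\Phi|$, so that $\Delta\le1$.

**Lemma S1.** If $\theta_j\in\Omega$ and $1/2\le|\theta_j|\le3/2$ for all $j$, then
$$|\Phi(\theta_1,\dots,\theta_n)|\le C^n\,\Delta^{c\min_jd(\theta_j)}\prod_jd(\theta_j)^{-J}.$$

*Proof.* We use the two-constants theorem (Ransford, 1995, Section 4.3). It states that if a holomorphic function is bounded by 1 in a domain, and by $\Delta$ on a boundary set of harmonic measure $\omega$ at $z$, then it is bounded by $\Delta^\omega$ at $z$.

Write $\tilde\Phi(x)=\Phi(e^{x_1},\dots,e^{x_n})$, and let $x^0$ have all coordinates equal to $\log\theta_0$. For $u\in[-5,5]^n$, consider $z\mapsto\tilde\Phi(x^0+z(u-x^0))$. By (S4) it is bounded by $C^n$ in a fixed strip around the real axis. It is bounded by $\Delta$ on a fixed interval around 0. Applying the theorem at $z=1$, in the strip with this interval removed, gives
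$$|\tilde\Phi(u)|\le C^n\Delta^{c},\qquad u\in[-5,5]^n.\tag{S5}$$

Now write $\log\theta_j=u_j+iv_j$ and put $\kappa=\min_j(\pi-|v_j|)/(2\pi)$. Then $\min_jd(\theta_j)/\pi\le\kappa\le1/2$. Consider $z\mapsto\tilde\Phi(u+zv)$ on the rectangle $|\operatorname{Re}z|\le1$, $0\le\operatorname{Im}z\le1+\kappa$.

Since $\pi-(1+\kappa)|v_j|\ge(\pi-|v_j|)/2$, (S4) bounds this function by $C^n\prod_jd(\theta_j)^{-J}$. On the bottom side, (S5) applies. The harmonic measure of that side at $x+iy$ is at least
$$\cos(\pi x/2)\,\frac{\sinh\{\pi(1+\kappa-y)/2\}}{\sinh\{\pi(1+\kappa)/2\}},$$
by the maximum principle. At $z=i$ this is at least $c\kappa$, and the lemma follows. ∎

### B.2 A complex prior that annihilates regular tests

**Lemma S2.** There are $c_0,\ell_0>0$ with the following property. For $\epsilon\in(0,1]$, $\delta=c_0\epsilon^2$ and $\ell\ge\ell_0$, there is a complex measure $\Lambda$ on $\{\theta\in\Omega:|1+\theta|\le3\delta\}$, where $3\delta\le1/2$, such that:

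(i) $\int d\Lambda=1$;

(ii) $\int\tilde f_\theta(w,r)\,d\Lambda(\theta)=0$ at every point $(w,r)$ where $|T|\ge\epsilon$;

(iii) $\int d(\theta)^{-k}\,d|\Lambda|\le C\delta^{-k}$ for $0\le k\le J$;

(iv) $\int_{\{d(\theta)<\delta/(3\ell)\}}d(\theta)^{-J}\,d|\Lambda|\le C\delta^{-J}\exp(-e^\ell/2)$.

*Proof.* Take $c_0<1/(6\nu)$ and $\ell_0\ge2$. Write $\theta=-1+\delta\zeta$ and $\zeta=x+iy$. Let $\Gamma_\ell$ be the positively oriented boundary of the union of the diamond $\{|x|+|y|<1\}$ and the rectangle $\{|x|<2,\ |y|<1/\ell\}$. Define the entire function
$$
\Psi_\ell(\zeta)=\{(1-\zeta^2)(4-\zeta^2)\}^J\exp\big(-e^{\ell(\zeta-1)}-e^{-\ell(\zeta+1)}\big).
$$

*Bounds on the contour.* We claim that
$$
|\Psi_\ell|\le C|y|^J\ \text{ on }\Gamma_\ell,\qquad|\Psi_\ell|\le C|y|^J\exp(-e^\ell/2)\ \text{ on the ends }|x|=2.\tag{S6}
$$
By symmetry take $x\ge0$, so that $|e^{-\ell(\zeta+1)}|\le1$. On the sides of the diamond, $|e^{\ell(\zeta-1)}|\le1$ and $|1-\zeta|=\sqrt2|y|$, which gives the claim there.

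On the rest of the contour $|\ell y|\le1$, so $\operatorname{Re}e^{\ell(\zeta-1)}\ge e^u/2$, where $u=\ell(x-1)\ge-1$. On the horizontal sides, this gives
$$|\Psi_\ell|\le C\ell^{-J}(1+|u|)^J\exp(-e^u/2)\le C\ell^{-J}=C|y|^J.$$
On the end, $u=\ell$ and $|2-\zeta|=|y|$. This proves (S6).

*Normalization.* For an integer $j\ge0$, put
$$N_j(\ell,\delta)=\oint_{\Gamma_\ell}\zeta^{j-m}\,\theta^{p/2}\,\Psi_\ell(\zeta)\,d\zeta .$$
Let $\ell\to\infty$ and $\delta\to0$. By (S6) and dominated convergence, $N_j$ tends to the integral of $\zeta^j\Psi(\zeta)$ around the diamond, where
$$\Psi(\zeta)=\{(1-\zeta^2)(4-\zeta^2)\}^J\,\zeta^{-m}\,e^{i\pi p\operatorname{sgn}(y)/2}.$$

Suppose that this limit were zero for every $j$. Then the Cauchy integral of $\Psi$ over the boundary of the diamond would vanish outside the diamond. By the jump formula, it would have interior boundary values $\Psi$ along an upper side, and so would equal $\Psi$ throughout the upper half of the diamond. This is impossible, because the Cauchy integral is holomorphic at 0 while $\Psi$ is unbounded there.

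We can therefore fix $j$, decrease $c_0$ and increase $\ell_0$ so that $|N_j(\ell,\delta)|\ge c$ for all $\ell\ge\ell_0$ and $\delta\le c_0$. Let $\Lambda$ be the image under $\zeta\mapsto\theta$ of the measure $N_j^{-1}\zeta^{j-m}\theta^{p/2}\Psi_\ell(\zeta)\,d\zeta$ on $\Gamma_\ell$. Then (i) holds.

*The remaining properties.* On $\Gamma_\ell$ we have $2^{-1/2}\le|\zeta|\le3$ and $d(\theta)\ge|\operatorname{Im}\theta|/(2|\theta|)\ge\delta|y|/3$. Also $|y|\ge1/\ell$ except on the ends. So (iii) and (iv) follow from (S6).

If $|T|\ge\epsilon$, then $w\ge\epsilon^2(1+r)/\nu$. For $|\zeta|\le3$ we get $|(1+\theta)(1+r/\theta)|\le6\delta(1+r)<w$, so $\operatorname{Re}Q_\theta>0$. The integrand in (ii) is a constant multiple of $\zeta^j\Psi_\ell(\zeta)Q_\theta^{-m-1/2}$, which is then holomorphic on the whole disc $|\zeta|<3$. Cauchy's theorem gives (ii). ∎

### B.3 Conclusion of the proof

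By (S3) and (iii),
$$\int|f_\theta|\,d|\Lambda|\le C\delta^{-m}f_{\theta_0},\qquad\int|\tilde f_\theta|\,d|\Lambda|\le C\delta^{m-J}\tilde f_{\theta_0}=C\delta^{-m-1}\tilde f_{\theta_0}.$$
Fubini's theorem and (ii) now give
$$
\Big|\int\bar s\,d\Lambda^{\otimes n}\Big|=\Big|\int s\,d\Lambda^{\otimes n}\Big|\le C^n\delta^{-mn-1}\,\mathbb E_{G_0}\big[\phi\,\mathbf 1\{|T_1|<\epsilon\}\big],
$$
where $G_0$ is the point mass at $\theta_0$.

Suppose that $\mathcal A_\epsilon(\phi;[L,U])<c^n\epsilon^{\nu n+2}$. If $c$ is small enough, the right side is at most $\alpha/2$ for every $\ell\ge\ell_0$. By (i), $|\int\Phi\,d\Lambda^{\otimes n}|\ge\alpha/2$.

Split this integral according to whether $\min_jd(\theta_j)\ge\delta/(3\ell)$. Lemma S1, with (iii) and (iv), yields
$$
\frac\alpha2\le(C\delta^{-J})^n\Big\{\Delta^{c\delta/\ell}+n\exp(-e^\ell/2)\Big\}.
$$
Take $\ell=\log(C_\epsilon n)$, with $C_\epsilon$ so large that $\ell\ge\ell_0$ and the second term contributes at most $\alpha/4$ for all $n\ge1$. Then $\log(1/\Delta)\le C_\epsilon'\,n\log(2n)$. By (S1), $\mathcal D(\phi;[L,U])\ge(2e)^{-n}\Delta$, which is the second alternative. ∎

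## C Unbiased estimation of null probabilities

From now on $p,q\ge2$. We say that $\psi$ *estimates* a function $F$ if $\mathbb E_\theta\psi(R)=F(\theta)$ for all $\theta>0$. The law of $R$ does not depend on the means, so $R$ may come from a non-null unit. For the standard facts on boundary values, conjugate functions and outer functions used below, see Duren (1970).

**Lemma S3.** Let $F$ be bounded and holomorphic on $\Omega$, and real on $(0,\infty)$. Put $F^*(r)=\lim_{v\uparrow\pi}\operatorname{Re}F(re^{iv})$, which exists for almost every $r>0$. Let $V_A\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$ and $V_B\sim\mathrm{Beta}(\frac12,\frac{q-1}2)$ be independent. Then
$$\psi(r)=\mathbb E\,F^*(rV_A/V_B)$$
estimates $F$, and $|\psi|\le\sup|F|$. The map $F\mapsto\psi$ is linear and sends 1 to 1.

*Proof.* The function $z\mapsto F(z^2)$ is bounded and holomorphic on the right half-plane, so it is the Poisson integral of its boundary values. The Poisson kernel at $\sqrt\theta$ is the Cauchy density with scale $\sqrt\theta$. Since $F(\bar\theta)=\overline{F(\theta)}$, we obtain $F(\theta)=\mathbb E F^*(\theta\xi^2)$ with $\xi$ standard Cauchy. Finally, $XV_A\sim a\chi_1^2$ and $YV_B\sim b\chi_1^2$, so $RV_A/V_B$ has the law of $\theta\xi^2$. ∎

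To apply this lemma, we use the representation
$$
T=\frac{t}{\sqrt{v_\theta}},\qquad v_\theta=\frac{\theta V/p+(1-V)/q}{1+\theta},\qquad R=\frac{\theta V}{1-V}.\tag{S7}
$$
Here $V\sim\mathrm{Beta}(p/2,q/2)$ is independent of $t$, and $\sqrt\nu\,t$ is Student with $\nu$ degrees of freedom. The map $\theta\mapsto v_\theta$ is either a positive constant or a real Möbius map that is positive on $(0,\infty)$. In both cases it sends $\Omega$ into $\Omega$.

**Lemma S4.** Let $h:\mathbb R\to\mathbb R$ and its first $J$ derivatives be bounded by $B$. Then $H(v)=\mathbb E\,h(\log|t|-\frac12\log v)$ extends holomorphically to $\Omega$, with $|H|\le CB$. If $h$ vanishes on $[u_0,\infty)$, then also $|H(v)|\le C_{u_0}B|v|^{1/2}$.

*Proof.* The density of $\log|t|$ is $\varrho(u)=ce^u(1+e^{2u})^{-m-1/2}$. It is holomorphic on the strip $|\operatorname{Im}z|<\pi/2$, and $H(v)=\int h(u)\varrho(u+\frac12\log v)\,du$. On the strip,
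$$
|\varrho(z)|\le Ce^{-|\operatorname{Re}z|}\ \ \text{if }|\operatorname{Re}z|\ge1,\qquad|\varrho(z)|\le C(\pi/2-|\operatorname{Im}z|)^{-m-1/2}\ \ \text{if }|\operatorname{Re}z|\le2.
$$
This gives the extension.

To bound $H(v)$, translate $h$ so that $|v|=1$. Split $h$ smoothly into a part that vanishes on $[-1,1]$ and a part supported in $[-2,2]$. The first estimate on $\varrho$ handles the first part. Since $J>m+1/2$, the second estimate shows that a $J$-fold primitive of $\varrho$ is bounded where $|\operatorname{Re}z|\le2$. Integrating by parts $J$ times then handles the second part.

For the last claim, suppose first that $u_0+\frac12\log|v|\le-1$. Then the first estimate applies on the whole support of $h$ and gives the bound. Otherwise $|v|$ is bounded below, and the claim follows from $|H|\le CB$. ∎

**Lemma S5.** Let $\chi$ be smooth with compact support, and let $\epsilon\le1/2$. Then $\mathbb E_\theta\chi(T/\epsilon)$ has an estimator bounded by $C_\chi\sqrt\epsilon$. The constant depends on $\chi$ only through bounds on its support and on $\chi,\chi',\dots,\chi^{(J)}$.

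*Proof.* Apply Lemma S4 to $h(u)=\{\chi(e^u)+\chi(-e^u)\}/2$. By (S7), the function to be estimated is $F(\theta)=\mathbb E H(\epsilon^2v_\theta)$. It is holomorphic and bounded by $C_\chi$ on $\Omega$. If $|1+\theta|\ge\epsilon$, then $|v_\theta|\le3/\epsilon$, so $|F(\theta)|\le C_\chi\sqrt\epsilon$.

By Lemma S3, it remains to show that $\mathbb P[|rV_A/V_B-1|\le\epsilon]\le C\sqrt\epsilon$ for all $r$. Given $V_B$, this event confines $V_A$ to an interval of length at most $4\epsilon$. The density of $V_A$ is at most $C\{x(1-x)\}^{-1/2}$, which gives the bound. ∎

## D Proofs for Section 4

Divide units $2,\dots,n$ into three blocks of size $N=\lfloor(n-1)/3\rfloor$, discarding any remainder.

### D.1 A smoothed plug-in p-value

Let $\hat G$ be the NPMLE from the first block, and let $\sigma=(\log n)^{-1/4}$. Let $\xi$ have a smooth density supported in $[-1,1]$, and let $\xi'$ be standard normal, both independent of everything else. Define
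$$\tilde P=\mathrm P^{\rm VR}\big(T_1e^{\sigma\xi},\hat\lambda_1e^{\sigma\xi'};\hat G\big).$$

**Lemma S6.** For every value of $\hat G$ and every Borel set $A$, the null probability $\mathbb P_\theta[\tilde P\in A\mid\hat G]$ has an estimator bounded by a constant $B_n$, where $1\le B_n=n^{o(1)}$. The estimators for the sets of a finite partition of $[0,1]$ sum to one. If $G$ has compact support in $(0,\infty)$, then $\tilde P-P^{\rm or}\to0$ in probability, under $H_1$ and under fixed alternatives.

*Proof.* Let $h_x(u)$ be the probability, over $\xi$, that $\tilde P\in A$ when $\log|T_1|=u$ and $\log R_1+\sigma\xi'=x$. This is a convolution of an indicator with a smooth density at scale $\sigma$. So $h_x$ and its first $J$ derivatives are bounded by $C\sigma^{-J}$.

Let $H_x$ be the corresponding function in Lemma S4, and let $\varphi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density. By (S7), the probability to be estimated is
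$$
\mathbb E\int\varphi_\sigma\Big(x-\log\theta-\log\frac V{1-V}\Big)H_x(v_\theta)\,dx .
$$
This is holomorphic on $\Omega$ and bounded by $B_n=C\sigma^{-J}e^{\pi^2/(2\sigma^2)}=n^{o(1)}$. Lemma S3 gives the first two claims.

The tail area $\mathrm P^{\rm VR}(t,l;G)$ is a ratio of two integrals against $G$, with positive denominator. The integrands are jointly continuous and bounded by $C/l$. Hence the tail area is jointly continuous in $(t,l,G)$ for the weak topology. The last claim follows from $\sigma\to0$ and the consistency of $\hat G$. ∎

### D.2 The leave-one-out correction

**Lemma S7.** Let $\pi_1,\dots,\pi_k$ be positive with sum one and minimum $\pi_*$. Let $\psi_1,\dots,\psi_k$ sum to one and be bounded by $B\ge1$. There are functions $\bar w,\rho_1,\dots,\rho_k\ge0$ of $R_1,\dots,R_N$, with sum one, such that
$$\rho_b\le\tfrac32\pi_b(1-\bar w)\qquad\text{for all }b.$$
Moreover, if the $R_j$ are iid and $s_b=\mathbb E\psi_b(R_1)$, then
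$$
\mathbb E[\bar ws_b+\rho_b]=\pi_b,\qquad
\mathbb E[1-\bar w]\le2\max_b\Big|\frac{s_b}{\pi_b}-1\Big|+\frac{16kB^2}{\pi_*^2\sqrt N}.
$$

*Proof.* For $x\in\mathbb R^k$, put
$$e(x)=\max_b|x_b/\pi_b-1|,\qquad w(x)=\{1-\gamma-2e(x)\}_+,\qquad\gamma=\frac{12B^2}{N\pi_*^2}.$$
Let $\hat s=N^{-1}\sum_j\psi(R_j)$, where $\psi=(\psi_1,\dots,\psi_k)$, and let $w_j=w(\hat s-\psi(R_j)/N)$. Define
$$
\bar w=\frac1N\sum_jw_j,\qquad\rho_b=\pi_b-\frac1N\sum_jw_j\psi_b(R_j).
$$
These sum to one. Since $w_j$ does not depend on $R_j$, we have $\mathbb E[\bar ws_b+\rho_b]=\pi_b$.

Next, $|w_j-w(\hat s)|\le\kappa:=2B/(N\pi_*)$. So $1-\bar w\le\gamma+\kappa+2e(\hat s)$. Together with $\mathbb E|\hat s_b-s_b|\le B/\sqrt N$, this gives the bound on $\mathbb E[1-\bar w]$.

It remains to bound $\rho_b$. If $\gamma>1$, then $\bar w=0$ and $\rho_b=\pi_b$. Otherwise $w(x)e(x)\le\{1-\gamma-w(x)\}/2$ for all $x$, and therefore
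$$
\begin{aligned}
|\rho_b-\pi_b(1-\bar w)|&=\Big|\frac1N\sum_jw_j\{\psi_b(R_j)-\pi_b\}\Big|\le\pi_bw(\hat s)e(\hat s)+2B\kappa\\
&\le\tfrac12\pi_b(1-\bar w)-\tfrac12\pi_*\gamma+3B\kappa=\tfrac12\pi_b(1-\bar w).
\end{aligned}
$$
This gives both $\rho_b\ge0$ and the upper bound. ∎

### D.3 Moving rejections away from zero

The next lemma is the source of the factor $\log n$ in the upper bound. Let $\mathbb T$ be the unit circle.

**Lemma S8.** There are absolute constants $K$ and $M_0$ such that, for every integer $M\ge M_0$, there are a set $E\subset\mathbb T$ and bounded holomorphic functions $y_1,\dots,y_M,W$ on the unit disc with the following properties:

(i) $y_j(0)=0$, $|y_j|\le K$ and $W(0)=1$;

(ii) almost everywhere on $\mathbb T\setminus E$, all the $y_j$ are real, $\max_jy_j\ge5$, and $|W|=e^M$;

(iii) almost everywhere on $E$, $|W|\le M^{-M/80}$.

*Proof.* Let $\eta=40/\log M$, and take $M$ so large that $\eta\le1/2$. Let $E$ consist of the $M$ arcs of half-width $\eta\pi/M$ centered at the odd multiples of $\pi/M$. Its normalized measure is $\eta$.

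Let $W$ be the outer function with $\log|W|=M$ off $E$ and $\log|W|=-M(1-\eta)/\eta$ on $E$. The mean of $\log|W|$ is zero, so $W(0)=1$. The claims about $W$ follow.

Define an odd function $v$ on $[-\pi,\pi]$ as follows. On each arc of $E$ centered at $(2k+1)\pi/M$ with $1\le k\le M/8$, it is the tent function of height one. It is zero elsewhere on $[0,\pi]$. Each tent has area $\eta\pi/M$. Put
$$y(\zeta)=\frac i{2\pi}\int_{-\pi}^{\pi}\frac{e^{is}+\zeta}{e^{is}-\zeta}\,v(s)\,ds .$$
Then $y(0)=0$. Since $v$ is Lipschitz, $y$ is continuous on the closed disc, with
$$\operatorname{Im}y(e^{it})=v(t),\qquad\operatorname{Re}y(e^{it})=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\cot\Big(\frac{s-t}2\Big)v(s)\,ds .$$

Any one tent contributes $O(1)$ to the last integral, because the Hilbert transform of a tent is bounded independently of its width. For $k\ge3$, the $k$th nearest tent to $t$ contributes $O(\eta/k)$. Hence $|y|\le C(1+\eta\log M)\le K$.

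If $|t|\le\pi/M$, every tent contributes positively. The $k$th tent on either side lies within distance $(2k+3)\pi/M\le\pi/2$ of $t$, and $\cot(x/2)\ge1/x$ on $(0,\pi/2]$. So
$$\operatorname{Re}y(e^{it})\ge\frac\eta\pi\sum_{1\le k\le M/8}\frac1{2k+3}.$$
The right side tends to $20/\pi>5$ as $M\to\infty$.

Set $y_j(\zeta)=y(e^{-2\pi ij/M}\zeta)$. These rotations preserve $E$, and the rotated copies of the arc $|t|\le\pi/M$ cover $\mathbb T$. This proves (ii). ∎

**Lemma S9.** There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $n\ge7$, there are functions $\Upsilon^{\rm reg},\Upsilon^{\rm ex}$ of $T_1$ and the ratios in the third block with the following properties. Both take values in $[0,4/3]$ and are continuous and nondecreasing in $|T_1|$. For every $G$ on $(0,\infty)$:

(a) $|\mathbb E_G\Upsilon^{\rm reg}-1|\le n^{-cn}$, and $\Upsilon^{\rm reg}=0$ when $|T_1|\le\epsilon$;

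(b) $\mathbb E_G\Upsilon^{\rm ex}=1$, and $\Upsilon^{\rm ex}\le\epsilon^{cn}$ when $|T_1|\le\epsilon$.

*Proof.* Write $T=T_1$ and $M=\lfloor N/2\rfloor\ge n/12$. Label $2M$ ratios of the block as $R_1,\dots,R_M,R_1',\dots,R_M'$. Fix smooth even functions $\chi_1,\chi_2$ with values in $[0,1]$ such that:

- $\chi_1=1$ on $[0,1]$, $\chi_1'<0$ on $(1,K+4)$, and $\chi_1=0$ on $[K+4,\infty)$;
- $\chi_2=1$ on $[0,2]$, and $\chi_2=0$ on $[3,\infty)$.

Lemma S5 gives an estimator $\beta_1$ of $\mathbb E_\theta\chi_1(T/\epsilon)$, and estimators $\psi_y$ of $\mathbb E_\theta\chi_2(T/\epsilon-y)$ for real $|y|\le K$. All are bounded by $\tau=C\sqrt\epsilon$, which is small when $\epsilon_0$ is small. The formula in Lemma S3 shows that $\psi_y(r)$ is jointly measurable.

*The geometric series.* Put
$$\phi_0(T)=\frac{1-\chi_1(T/\epsilon)}{1+\tau},\qquad\beta=\frac{\beta_1+\tau}{1+\tau}\in[0,2\tau],\qquad\Pi_k=\prod_{j\le k}\beta(R_j),$$
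with $\Pi_0=1$. Then $\mathbb E_G\phi_0+\mathbb E_G\beta=1$. For a bounded function $S$ of $(T,R_1',\dots,R_M')$, define
$$\Upsilon=\phi_0(T)\sum_{k=0}^{M-1}\Pi_k+\Pi_MS .$$
By independence,
$$\mathbb E_G\Upsilon=1+(\mathbb E_G\beta)^M(\mathbb E_GS-1).\tag{S8}$$
The choice $S=1$ gives $\Upsilon^{\rm ex}$, since $\Pi_M\le(2\tau)^M\le\epsilon^{cn}$. If $M<M_0$, the choice $S=0$ gives $\Upsilon^{\rm reg}$ after decreasing $c$. Assume from now on that $M\ge M_0$.

*Complex shifts.* Let $F(y)=\mathbb E_G\chi_2(T/\epsilon-y)$. The density of $T$ is $p_G(x)=\mathbb E[\sqrt\Sigma\,\varphi_1(x\sqrt\Sigma)]$, where
$$\Sigma=\frac{X/p+Y/q}{a+b}\le\frac Xa+\frac Yb\sim\chi^2_\nu.$$
So $p_G$ is holomorphic and bounded on the complex disc $|x|<1/2$, uniformly in $G$. If $\epsilon_0$ is small, the formula
$$F(y)=\epsilon\int\chi_2(x)\,p_G(\epsilon(x+y))\,dx$$
extends $F$ holomorphically to $|y|<K+1$, with $|F|\le1$.

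Take the objects of Lemma S8, and write $d\mathsf m$ for normalized arc length. The mean value property gives
$$F(0)^M=\int_{\mathbb T}W\prod_{j=1}^MF(y_j)\,d\mathsf m.\tag{S9}$$

*The choice of $S$.* At each point of $\mathbb T\setminus E$, let $j_*$ be the first index with $y_{j_*}\ge5$. We obtain the factor $F(y_{j_*})$ from $T$ itself, and estimate the other factors from the $R'_j$. Define
$$
S=\{1-\chi_2(T/\epsilon)\}\sum_{k=0}^{M-1}\prod_{j\le k}\psi_0(R_j')\;+\;\operatorname{Re}\int_{\mathbb T\setminus E}W\,\tfrac12\chi_2\big(|T|/\epsilon-y_{j_*}\big)\prod_{j\ne j_*}\psi_{y_j}(R_j')\,d\mathsf m .
$$
The first term has mean $1-F(0)^M$. Since $T$ is symmetric, the second has mean $\operatorname{Re}\int_{\mathbb T\setminus E}W\prod_jF(y_j)\,d\mathsf m$. By (S9),
$$|\mathbb E_GS-1|\le\int_E|W|\,d\mathsf m\le M^{-M/80}.$$
With (S8), this gives $|\mathbb E_G\Upsilon-1|\le n^{-cn}$.

*Shape.* The function $S$ vanishes for $|T|\le2\epsilon$ and is constant in $T$ for $|T|\ge(K+3)\epsilon$. It satisfies $|S|+\epsilon|\partial_TS|\le Ce^M$. Hence
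$$|\Pi_MS|+\epsilon|\partial_T(\Pi_MS)|\le C(2e\tau)^M\le C'\tau .$$
On $[2\epsilon,(K+3)\epsilon]$ we have $\epsilon\phi_0'\ge c$, and $\sum_k\Pi_k\ge1$ everywhere. For small $\epsilon_0$, it follows that $\Upsilon$ is nondecreasing in $|T|$. It vanishes for $|T|\le\epsilon$ and is at most $(1-2\tau)^{-1}+C'\tau\le4/3$. This is $\Upsilon^{\rm reg}$. ∎

### D.4 Proof of Theorem 4

Decrease $\epsilon_0$ so that $\epsilon_0\le\epsilon_\alpha/e$. Let $h$ be the probability, over $(\xi,\xi')$, that $\tilde P\le\alpha$. This is a monotone test, continuous in $T_1$, and it is $\epsilon$-regular by (S2).

Condition on $\hat G$. Apply Lemma S7 to the second block, with $\pi=(\alpha,1-\alpha)$ and the estimators of Lemma S6 for $[0,\alpha]$ and $(\alpha,1]$. Thus $s_1=\mathbb E_G[h\mid\hat G]$. For either function $\Upsilon$ in Lemma S9, define
$$\phi_n=\bar w\,h+\rho_1\Upsilon .$$
Since $\alpha\le1/2$, we have $0\le\rho_1\Upsilon\le\frac32\alpha\cdot\frac43(1-\bar w)\le1-\bar w$. So $\phi_n$ is a monotone test, continuous in $T_1$, and $|\phi_n-h|\le1-\bar w$.

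Given $\hat G$, the pair $(\bar w,\rho_1)$ is independent of $(h,\Upsilon)$. Therefore
$$\mathbb E_G\phi_n=\alpha+\mathbb E_G[\rho_1]\,(\mathbb E_G\Upsilon-1).$$
Parts (a) and (b) follow from Lemma S9 and $0\le\rho_1\le1$.

For (c), note that $P^{\rm or}$ has no atoms under $H_1$ or under an alternative. Lemma S6 then gives $\mathbb E|h-\mathbf 1\{P^{\rm or}\le\alpha\}|\to0$. Under $H_1$, the oracle p-value is uniform and independent of $\hat G$, so $s_1\to\alpha$ in mean. Lemma S7 gives $\mathbb E[1-\bar w]\to0$. The law of $\bar w$ does not depend on the means, and (c) follows. ∎

### D.5 Proof of Theorem 5

The lower bound follows from Theorem 1. For the upper bound, let $n'=\lfloor n/2\rfloor$, and let $\phi$ be the regular test of Theorem 4 built from the first $n-n'$ units.

The ordering of the remaining $n'$ sample ratios defines a variable $u$ that is uniform on $\{1/n'!,2/n'!,\dots,1\}$ and independent of $\phi$. Since $\phi$ is monotone, continuous in $T_1$ and $\epsilon$-regular, the event $\{\phi\ge u\}$ has the form $\{|T_1|\ge g\}$ for a measurable function $g$ of the ratios with values in $[\epsilon,\infty]$. Its probability differs from $\mathbb E_G\phi$ by at most $1/n'!$. So its size error is at most $n^{-cn}$ for large $n$.

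Choose bounded smooth functions $g_k\ge\epsilon$ that converge to $g$ almost everywhere. The rejection indicators converge almost surely. For fixed $n$, the likelihood ratios with respect to one fixed parameter value are bounded uniformly over $G$ on $[L,U]$, by Section B.1. Hence the sizes converge uniformly in $G$. ∎

### D.6 Proof of Theorem 6

For each integer $1\le k\le\log n$, divide $[0,1]$ into $k$ equal bins. Let $s_{k,b}$ be the null probability, given $\hat G$, that $\tilde P$ falls in bin $b$. Let $\check s_{k,b}$ be the average of its estimator from Lemma S6 over the third block. Let $\hat k$ be the largest $k\le\log n$ with $\max_b|k\check s_{k,b}-1|\le1/k$. The value $k=1$ always qualifies.

Apply Lemma S7 to the second block, with these $\hat k$ bins and $\pi_b=1/\hat k$. With probability $\bar w$, select the bin that contains $\tilde P$. With probability $\rho_b$, select bin $b$. Draw $P_1$ uniformly from the selected bin.

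Under $\mathbb P_G$, given the first and third blocks, bin $b$ is selected with probability $\mathbb E[\bar ws_{\hat k,b}+\rho_b]=1/\hat k$. So $P_1$ is exactly uniform.

Now let $G$ have compact support. For each fixed $k$, Lemma S6 gives $s_{k,b}\to1/k$ in probability. Also,
$$\mathbb E\max_{k,b}k\,|\check s_{k,b}-s_{k,b}|\le(\log n)^3B_n/\sqrt N\to0 .$$
Hence $\hat k\to\infty$ and $\max_b|\hat ks_{\hat k,b}-1|\to0$ in probability. By Lemma S7, $\bar w\to1$ in probability. So $|P_1-\tilde P|\le1/\hat k$ with probability tending to one, and Lemma S6 completes the proof. ∎

### D.7 Proof of Corollary 7

Suppose that a test $\phi$ is applied to each unit, with the other units in uniformly random order, and that all nulls are true. The average rejection probability at fixed ratios is then $\bar s$. The upper bound in (a) follows from (S1) and Theorem 4(a), and the equality in (b) follows from (S1) and Theorem 6. When some nulls are false, the terms for the true nulls are unchanged, which gives the inequality in (b).

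For the lower bound in (a), exchange the labels $1$ and $i$ in $\phi_i$, and average the resulting tests over $i$. This gives an $\epsilon$-regular test of $H_1$. Its size under $G$ is the mean of $n^{-1}\sum_i\mathbb E_{\boldsymbol\lambda}\phi_i$ over $\boldsymbol\lambda\sim G^{\otimes n}$, so Theorem 1 applies. ∎
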